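# Adversarial Risk and Robustness with Bounded Memory: Tight Bounds for the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Diochnos, Mahloujifar and Mahmoody showed that a classifier with error $\mu$ on uniform instances from $\{0,1\}^n$ has error-region robustness $O(\sqrt{n\log(1/\mu)})$, and that monotone conjunctions are far less robust than this. We determine how far the general bound can be improved when the hypothesis and the concept read the instance once, in a common order, with at most $w$ states of memory.

The largest possible robustness is $\Theta(\min\{w\log(1/\mu),\sqrt{n\log(1/\mu)}\})$. We also find the worst-case number of bit flips needed to raise the risk from $\mu$ to $1-\delta$, up to absolute constants, simultaneously in $n,w,\mu$ and $\delta$. The upper bounds come from a dimension-free isoperimetric inequality, with a Poisson tail, for the support of a function of low rank.

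Bounded memory also separates the definitions of robustness. If the hypothesis has $w_h$ states and the concept has $w_c$, the optimal robustness scales as $w_h$ for prediction change and corrupted instances, as $w_h+w_c$ for the error region, and as $w_hw_c$ for the strong definition. Finally, against an adversary who must tamper online, the optimal robustness of an error region with $w$ states is $2^{\Theta(w)}\log(1/\mu)$.

## 1 Introduction

An adversarial example is a small perturbation of a test instance on which a classifier errs. In high dimension such examples can be unavoidable for geometric reasons. Diochnos, Mahloujifar and Mahmoody [DMM18] proved this for the uniform distribution $U_n$ over $\{0,1\}^n$. They applied Harper's inequality [Har66] to the *error region*, where the hypothesis $h$ differs from the concept $c$. If this region has constant measure, a random instance is within $O(\sqrt n)$ flips of it on average.

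Hamming balls attain this bound. The same paper shows, however, that two distinct monotone conjunctions have robustness only $\Theta(\min\{|h|,|c|\})$, whatever $n$ is. In terms of their error $\mu$, this is $\Theta(\log(1/\mu))$.

**The general goal.** Recognizing a Hamming ball requires a counter, whereas a conjunction needs one bit of memory. We ask whether memory accounts for the gap between the two results, and how much robustness a given amount of it allows.

**Studying bounded width.** We measure memory by the width of a read-once branching program, also called an ordered decision diagram. Conjunctions and parities have width 2, an automaton with $w$ states has width at most $w$, and Hamming balls have width at most $n+1$. Thus the model contains both settings of [DMM18].

**Related previous work.** The bound of [DMM18] was extended to other concentrated spaces in [MDM19]. It was made algorithmic in [MM19, EMM20] by attacks that tamper online, in the tradition of [LLS89]. These results allow an arbitrary error region, so their bounds grow with $n$. Gourdeau et al. [GKKW21] study the sample complexity of error-region robust learning. Bubeck and Sellke [BS21] show that smooth interpolation of noisy data needs many parameters. Our bounds involve no training data.

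For branching programs, the closest work concerns the coin problem [BV10, Ste13, BGZ21], where the perturbation is a random bias. At constant width, the smallest detectable bias keeps shrinking as $n$ grows. The weight lemma of Braverman et al. [BRRY14] is independent of $n$, but needs the program to be regular. For read-once AND/OR formulas, the inequality of van den Berg and Kesten [BK85] gives a dimension-free tail for the distance to the accepted set. We know of no published improvement of the $\sqrt n$ bound to one depending only on the width and the error.

Three ideas in our proofs have known sources.

- The rank of a prefix–suffix matrix is a standard measure of memory [Nis91, BBB+00]. The appearance of $w_h+w_c$ parallels Moore's bound on the length of a word distinguishing two automata [Moo56].
- Taking $w$-th roots when each variable affects $w$ factors is the device behind Finner's inequality and read-$k$ tail bounds [Fin92, GLSS15].
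- The recursions in Section 5 are modeled on reversible pebbling [Ben89, CDG01]. Recursive simulation of a random walk in small width also appears in [BGZ21].

**Discussion.** Our bounds improve on Harper's when $w$ is below about $\sqrt{n/\log(1/\mu)}$, and our examples show that above this width only a constant factor can be gained. We assume throughout that $h$ and $c$ read the variables in the same order. We have not optimized constants.

### 1.1 Our Contribution and Results

**Inherent bounds for bounded width.** Suppose that $h$ and $c$ have widths summing to $w$, and error $\mu$. Let $D$ be the distance from a uniform instance to the error region. We prove that
$$\mathbf E[D]\le 2w\log_2\frac1\mu,\qquad\qquad \Pr[D\ge mw]\le\Big(\frac{8\ln(1/\mu)}{m}\Big)^m\quad(m=1,2,\dots).$$
Recognizing the error region may take $w_hw_c$ states, but the proof depends only on a rank, which is at most $w_h+w_c$. We then construct examples showing that, up to constants, the better of these bounds and those of [DMM18] is optimal. Table 1 gives the result.

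| Adversarial goal | Arbitrary $h,c$ | $h,c$ of width at most $w$ |
|---|---|---|
| Always misclassify (average flips) | $\Theta(\sqrt{nL})$ | $\Theta(\min\{wL,\ \sqrt{nL}\})$ |
| Raise the risk from $\mu$ to $1-\delta$ | $\Theta(\sqrt{nK})$ | $\Theta\big(\min\big\{\frac{wK}{\ln(1+K/L)},\ \sqrt{nK}\big\}\big)$ |

*Table 1: Flips needed against the most robust pair. Here $L=\ln(1/\mu)$ and $K=\ln(1/(\mu\delta))$. Theorem 3.3 gives the parameter ranges.*

**A comparative study of the definitions.** For conjunctions, [DMM18] compared error-region robustness with the prediction-change and corrupted-instance notions. They also described a fourth, *strong*, notion, which they did not analyze. We determine the optimum for all four. The dependence on memory is $w_h$ for prediction change and corrupted instances, $w_h+w_c$ for the error region, and $w_hw_c$ for the strong notion.

**Online attacks.** In the worst case over all error regions, online attacks match Harper's bound up to a constant factor [EMM20]. They cannot match ours. An error region of width $w$ and measure at least $1/2$ can force $2^{w-5}$ online flips on average, although two flips on average suffice offline. We also prove that $O(16^w)$ online flips always suffice for such a region, for every $n$.

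## 2 Definitions of Adversarial Risk, Robustness and Width

**Notation.** Unless stated otherwise, $x$ is drawn from $U_n$. We write $x_{>t}=(x_{t+1},\dots,x_n)$, and $|z|$ for the number of ones in $z$. Hamming distance is $\mathsf{HD}$, and the distance to the empty set is $\infty$. For $h,c:\{0,1\}^n\to\mathcal Y$, the error region is $\mathcal E=\{x:h(x)\ne c(x)\}$. Its measure is $\mathsf{Risk}(h,c)$, and $D=\mathsf{HD}(x,\mathcal E)$.

### 2.1 The Definitions and the Attack Models

**Definition 2.1 (Risk and robustness, following [DMM18]).** The error-region risk and robustness are
$$\mathsf{Risk}^{\rm ER}_r(h,c)=\Pr[D\le r],\qquad \mathsf{Rob}^{\rm ER}(h,c)=\mathbf E[D].$$
Let $r_\delta(h,c)$ be the least integer $r$ with $\mathsf{Risk}^{\rm ER}_r(h,c)\ge1-\delta$. Each of the other notions of robustness is the expected distance from $x$ to the nearest $x'$ satisfying a condition:

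- prediction change, $\mathsf{Rob}^{\rm PC}$: $h(x')\ne h(x)$;
- corrupted instance, $\mathsf{Rob}^{\rm CI}$: $h(x')\ne c(x)$;
- strong, $\mathsf{Rob}^{\rm ST}$ (after [SPNR19]): both $h(x')\ne c(x)$ and $h(x')\ne c(x')$.

**Definition 2.2 (Online robustness).** An online adversary knows $\mathcal E$, receives $x_1,\dots,x_n$ in order, and must output $x'_t$ before seeing $x_{t+1}$. We write $\mathsf{Rob}^{\rm on}$ for the minimum of $\mathbf E[\mathsf{HD}(x,x')]$ over online adversaries that always achieve $x'\in\mathcal E$.

### 2.2 Width and Rank

A *program* has layers of states numbered $0,\dots,n$, with a single start state in layer 0. Each state in layer $t-1$ has two successors in layer $t$, possibly equal, and $x_t$ selects one of them. Final states carry labels. A function has *width* at most $w$ if some program with at most $w$ states per layer computes it. The width of a set is that of its indicator.

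**Definition 2.3.** Let $F$ map $\{0,1\}^n$ to a field. Let $\partial_tF$ be the matrix with rows $u\in\{0,1\}^{t-1}$, columns $z\in\{0,1\}^{n-t}$, and entries $F(u1z)-F(u0z)$. Put $\rho(F)=\max_t\operatorname{rank}\partial_tF$.

**Lemma 2.4.** If $h$ and $c$ have widths at most $w_h$ and $w_c$, then $\mathcal E$ is the support of a function $F$ with $\rho(F)\le w_h+w_c$.

*Proof.* Identify the labels with distinct real numbers and take $F=h-c$. Row $u$ of $\partial_th$ depends only on the state reached by $u$, so this matrix has rank at most $w_h$. The same argument applies to $c$, and rank is subadditive. ∎

A state whose two successors coincide gives a zero row. So the lemma only needs to count the states of a layer that actually branch.

## 3 Inherent Bounds on Risk and Robustness for Bounded Width

In the first two theorems, $w\ge1$ is an integer, $\mathcal E$ is the support of a function $F$ with $\rho(F)\le w$, and $\mu=\mathsf{Risk}(h,c)>0$. By Lemma 2.4 one may take $w=w_h+w_c$.

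**Theorem 3.1 (Risk).** For every integer $m\ge1$,
$$\mathsf{Risk}^{\rm ER}_{mw-1}(h,c)\ \ge\ 1-\Big(\frac{8\ln(1/\mu)}{m}\Big)^m.$$

**Theorem 3.2 (Robustness).** $\mathsf{Rob}^{\rm ER}(h,c)\le2w\log_2(1/\mu)$.

**Theorem 3.3 (Optimal bounds).** Let $w\ge4$, $0<\mu\le1/8$ and $0<\delta\le1/2$. Put $L=\ln(1/\mu)$ and $K=\ln(1/(\mu\delta))$. Take maxima over all $h,c$ of width at most $w$ with $\mathsf{Risk}(h,c)\ge\mu$. Then, with absolute implied constants,
$$\max\mathsf{Rob}^{\rm ER}(h,c)=\Theta\big(\min\{wL,\sqrt{nL}\}\big)\qquad\text{if }L\le n,$$
$$\max r_\delta(h,c)=\Theta\Big(\min\Big\{\frac{wK}{\ln(1+K/L)},\sqrt{nK}\Big\}\Big)\qquad\text{if }K\le n.$$

**Example.** Suppose the initial risk is $0.01$. In every dimension, $13.3(w_h+w_c)$ flips on average make every answer wrong, and a budget of $42(w_h+w_c)$ raises the risk to $0.99$. Given the two programs, a nearest misclassified point is found by a shortest-path computation in time $O(nw_hw_c)$.

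**Example.** A conjunction has at most one branching state per layer. Two distinct monotone conjunctions differ with probability at least $2^{-1-\min\{|h|,|c|\}}$, where $|h|$ and $|c|$ count their variables. Theorem 3.2 thus gives robustness at most $4(1+\min\{|h|,|c|\})$, which is the bound of [DMM18] up to the factor 4.

### 3.1 Proving Theorems 3.1 and 3.2

We reveal $x$ from right to left, so time runs through $t=n,n-1,\dots,0$. For a prefix $u\in\{0,1\}^t$ and an integer $j\ge0$, define
$$d_t(u)=\min\{\mathsf{HD}(x_{>t},z):F(uz)\ne0\},\qquad X_t(j)=\Pr_{u\leftarrow U_t}[d_t(u)\le j].$$
These depend only on $x_{>t}$, and $X_t(j)$ is nondecreasing in $j$. At the two ends,
$$X_n(j)=\mu,\qquad X_0(j)=\mathbf 1[D\le j].$$
The next lemma shows that revealing one bit can lower at most $w$ of these numbers.

**Lemma 3.4.** Fix $t\ge1$ and $x_{>t}$, and put $\varepsilon=2x_t-1$. There are numbers $\Delta(j)$, not depending on $x_t$, such that the following hold for both values of $x_t$:

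1. $X_{t-1}(j)\ge X_t(j)+\varepsilon\Delta(j)\ge0$ for all $j$;
2. $X_t(j)+|\Delta(j)|\le X_{t-1}(j+1)$ for all $j$;
3. at most $w$ of the $\Delta(j)$ are nonzero.

*Proof.* For $u\in\{0,1\}^{t-1}$, write $e_0=d_t(u0)$, $e_1=d_t(u1)$ and $e_*=\min\{e_0,e_1\}$. Then
$$d_{t-1}(u)=\min\{e_{x_t},\,1+e_{1-x_t}\}\le e_*+1.$$
Define
$$\Delta(j)=\tfrac12\Big(\Pr_u[e_1=j<e_0]-\Pr_u[e_0=j<e_1]\Big).$$
Note that $X_t(j)$ is the average over $u$ of $\frac12(\mathbf 1[e_0\le j]+\mathbf 1[e_1\le j])$. We compare the contribution of $u$ to $X_t(j)+\varepsilon\Delta(j)$ with $\mathbf 1[d_{t-1}(u)\le j]$.

- If $e_*>j$, the contribution is 0.
- If $e_*<j$ or $e_0=e_1=j$, the contribution is in $[0,1]$, and $d_{t-1}(u)\le j$.
- If $e_*=j$ and $e_0\ne e_1$, the contribution is $\mathbf 1[e_{x_t}=j]=\mathbf 1[d_{t-1}(u)\le j]$.

This proves part 1. For either sign, the contribution is at most $\mathbf 1[e_*\le j]$. Since $e_*\le j$ implies $d_{t-1}(u)\le j+1$ whatever $x_t$ is, part 2 follows.

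If $\Delta(j)\ne0$, some $u$ has $e_*=j$ and $e_0\ne e_1$. One of $F(u0\,\cdot)$ and $F(u1\,\cdot)$ then vanishes on the whole ball of radius $j$ around $x_{>t}$. The other has its nearest nonzero value at distance exactly $j$. So the nearest nonzero entry of row $u$ of $\partial_tF$ is at distance exactly $j$ from $x_{>t}$.

Choose one such row for each $j$ with $\Delta(j)\neq0$. These rows are linearly independent: in a nontrivial combination, the participating row with the smallest $j$ has a nonzero entry where all the others vanish. There are therefore at most $w$ of them. ∎

*Proof of Theorem 3.2.* Let $q=2^{-1/w}$, and give bounded sequences the inner product $\langle f,g\rangle=\sum_{j\ge0}q^jf(j)g(j)$. Put $S_t=\|X_t\|^2$, which is positive because $\mathcal E\neq\emptyset$.

Fix $x_{>t}$ and let $J$ be the support of $\Delta$. We claim that
$$\sum_{j\in J}q^jX_t(j)^2\le S_t/2.$$
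Indeed, the nondecreasing sequence $X_t(j)^2$ is a nonnegative combination of steps $\mathbf 1[j\ge i]$. For each step, any $w$ indices carry at most a fraction $1-q^w=1/2$ of the total weight.

By Cauchy–Schwarz, $\langle X_t,\Delta\rangle^2\le S_t\|\Delta\|^2/2$. Hence
$$\|X_t+\Delta\|^2\,\|X_t-\Delta\|^2=(S_t+\|\Delta\|^2)^2-4\langle X_t,\Delta\rangle^2\ge S_t^2.$$
Part 1 of Lemma 3.4 gives $S_{t-1}\ge\|X_t+\varepsilon\Delta\|^2$. Therefore $\mathbf E[\log_2S_{t-1}\mid x_{>t}]\ge\log_2S_t$. Since $S_n=\mu^2/(1-q)$ and $S_0=q^D/(1-q)$, we get $-\mathbf E[D]/w\ge2\log_2\mu$. ∎

For the tail bound, we split the indices $j$ into $m$ groups and guess how high each group ever rises. If $m$ is large, a typical group rises only slightly above the previous one. It is then unlikely to fall all the way to zero.

*Proof of Theorem 3.1.* We must bound $\Pr[D\ge mw]$. Assume $\mu<1$, and put $L=\ln(1/\mu)$ and $\gamma=e^{L/m}$. For $0\le i\le m$, define the integer $k_i$ by
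$$\mu\gamma^{k_i}\le\max_tX_t(iw)<\mu\gamma^{k_i+1}.$$
Call $(k_0,\dots,k_m)$ the *type* of $x$. Since $0\le k_0\le\dots\le k_m\le m$, there are at most $\binom{2m+1}{m}\le4^m$ types.

Fix one type. For $1\le i\le m$, set
$$\alpha_i=\mu\gamma^{k_{i-1}},\qquad\beta_i=\mu\gamma^{k_i+1},\qquad J_i=\{(i-1)w,\dots,iw-1\}.$$
We use these constants to define a process for a uniform $x$, without conditioning on its type. Group $i$ is *open* at time $t$ if $X_s((i-1)w)\ge\alpha_i$ for some $s\ge t$. The process is *alive* at time $t$ if $X_s(iw)<\beta_i$ for all $1\le i\le m$ and all $s\ge t$. Let $Z_t=0$ if the process is not alive, and otherwise let
$$Z_t=\prod_{i\text{ open at }t}\ \prod_{j\in J_i}\Big(\frac{\beta_i-X_t(j)}{\beta_i-\alpha_i}\Big)^{1/w}.$$
By monotonicity in $j$, the bases are positive, and those of a group are at most 1 at the moment it opens. In particular $Z_n\le1$.

We claim that $\mathbf E[Z_{t-1}\mid x_{>t}]\le Z_t$. We may assume that the process is alive at time $t$. If $X_t(j)+|\Delta(j)|\ge\beta_i$ for some $i$ and some $j\in J_i$, part 2 of Lemma 3.4 gives $X_{t-1}(iw)\ge\beta_i$. Then $Z_{t-1}=0$ for both values of $x_t$. Otherwise, discard the newly opened groups and apply part 1:
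$$Z_{t-1}\le Z_t\prod_{i\text{ open at }t}\ \prod_{j\in J_i}\Big(1-\frac{\varepsilon\Delta(j)}{\beta_i-X_t(j)}\Big)^{1/w}.$$
Each base here is positive and has mean 1 over $\varepsilon$. By part 3, at most $w$ of them differ from 1. The product is thus a geometric mean of $w$ variables of mean 1, and its expectation is at most 1 by the AM–GM inequality. This proves the claim, so $\mathbf E[Z_0]\le1$.

Now suppose that $x$ has the fixed type and $D\ge mw$. At time 0 the process is alive, all groups are open, and $X_0(j)=0$ for $j<mw$. So
$$\frac1{Z_0}=\prod_{i=1}^m\Big(1-\frac{\alpha_i}{\beta_i}\Big)\le\prod_{i=1}^m\frac Lm(k_i-k_{i-1}+1)\le\Big(\frac{2L}m\Big)^m.$$
Here we used $1-y\le\ln(1/y)$, and then AM–GM with $\sum_i(k_i-k_{i-1}+1)\le2m$. By Markov's inequality, this event has probability at most $(2L/m)^m$. Summing over the types completes the proof. ∎

### 3.2 Proving Theorem 3.3

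**Upper bounds.** The terms $\sqrt{nL}$ and $\sqrt{nK}$ come from Fact A.1, and $wL$ comes from Theorem 3.2. For the remaining term, let $y=K/L\ge1$ and $m=\lceil8K/\ln(1+y)\rceil$. Since $\ln(1+y)\le y/\sqrt{1+y}$, we have $m/(8L)\ge\sqrt{1+y}$. Hence $(8L/m)^m\le e^{-4K}\le\delta$, and Theorem 3.1 gives $r_\delta\le2wm=O(wK/\ln(1+y))$.

**Lower bounds.** We take $c\equiv0$ and let $h$ be the indicator of a product of sets on disjoint blocks of variables. The distance to a product is the sum of the distances in the blocks. The first construction handles the bulk of the distribution of $D$.

**Lemma 3.5.** Let $w\ge4$, $\mu\le1/8$ and $L=\ln(1/\mu)\le n$. There is a set $\mathcal E$ of width at most $w$ and measure in $[\mu,1/2]$ such that $D=\Omega(\min\{wL,\sqrt{nL}\})$ with probability greater than $1/2$.

*Proof.* Let $v=\lfloor w/2\rfloor-1\ge w/5$ and $k=\lfloor L\rfloor\ge2$. Let $N$ be the largest odd integer not exceeding $\min\{v^2,n/k\}$. For $z\in\{0,1\}^N$, put $W_t=\sum_{i\le t}(2z_i-1)$ and
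$$\mathcal G=\{z:\ W_N>0,\text{ and }|W_t|<2\sqrt N\text{ for all }t\}.$$
Kolmogorov's inequality and symmetry show that $\mathcal G$ has measure in $[3/8,1/2]$. Let $\mathcal E$ require each of $k$ consecutive blocks to lie in $\mathcal G$. Its measure is at least $(3/8)^k\ge e^{-k}\ge\mu$. A program for $\mathcal E$ stores $W_t$, which by parity has at most $2v$ admissible values, and it needs one rejecting state.

Every value of $W_N$ has probability at most $1/\sqrt N$. At most $\sqrt N/4$ odd integers have absolute value below $\sqrt N/8$. So $W_N\le-\sqrt N/8$ with probability at least $3/8$, and such a block is at distance at least $\sqrt N/16$ from $\mathcal G$.

The number of these blocks dominates a binomial variable with mean $3k/8$ and variance $15k/64<(11k/32)^2$. By Cantelli's inequality, it exceeds $k/32$ with probability greater than $1/2$. In that event $D>k\sqrt N/512$, which has the required order. ∎

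Lemma 3.5 gives the lower bound on robustness. It also gives the lower bound on $r_\delta$ when $K<e^8L$. For the far tail, we need blocks that rarely fail but can be expensive to repair.

**Lemma 3.6.** Let $a\ge8$ and $v\ge1$ be integers. There are $N\le\max\{8a,4v^2/a\}$ and $p\in(1/2,1]$ such that the tube
$$\mathcal T=\{z\in\{0,1\}^N:\ |z_1+\dots+z_t-pt|<v\text{ for all }t\le N\}$$
has measure at most $e^{-a}$, while the points at distance at least $v/2$ from its complement have measure at least $e^{-9a}$.

*Proof.* Take $N=\max\{8a,\lceil2v^2/a\rceil\}$, $\eta=\sqrt{2a/N}$ and $p=1/2+\eta$. Since $N\eta\ge2v$, every $z\in\mathcal T$ has $|z|\ge N/2+N\eta/2$. Hoeffding's inequality bounds the measure of $\mathcal T$ by $e^{-N\eta^2/2}=e^{-a}$.

Let $\mathcal T'$ be the tube with $v/2$ in place of $v$. Its points are at distance at least $v/2$ from the complement of $\mathcal T$. Let $P$ be the law of $N$ independent bits of mean $p$. If $N=8a$, then $p=1$ and $P(\mathcal T')=1$. Otherwise $N\le4v^2/a\le v^2/2$, and Kolmogorov's inequality gives $P(\mathcal T')\ge1-N/v^2\ge1/2$. By Cauchy–Schwarz,
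$$\tfrac14\le P(\mathcal T')^2\le U_N(\mathcal T')\,(1+4\eta^2)^N\le U_N(\mathcal T')\,e^{8a}.$$
Thus $U_N(\mathcal T')\ge e^{-9a}$. ∎

Now suppose $K\ge e^8L$, and set
$$a=\lceil\ln(K/L)\rceil,\qquad M=\Big\lfloor\frac K{10a}\Big\rfloor,\qquad v=\min\big\{\lfloor w/2\rfloor-1,\ \lfloor a\sqrt{n/K}\rfloor\big\}.$$
Here $M\ge1$ because $K\ge2e^{a-1}\ge10a$. Let $\mathcal E$ require each of $M$ consecutive blocks to lie *outside* $\mathcal T$. We check three things.

- The blocks fit, since $MN\le\max\{0.8K,\ 0.4Kv^2/a^2\}\le n$.
- The width is at most $2v+2\le w$. The program needs at most $2v$ counts inside the tube, one state for having left it, and one rejecting state.
- The measure is at least $(1-e^{-a})^M\ge\exp(-2Me^{-a})\ge\mu$.

With probability at least $e^{-9aM}\ge e^{-0.9K}>\delta$, every block needs at least $v/2$ flips. Hence $r_\delta\ge Mv/2=\Omega(\min\{wK/a,\sqrt{nK}\})$. Since $a\le2\ln(1+K/L)$, Theorem 3.3 follows. ∎

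## 4 A Comparative Study through Bounded-Width Classifiers

We now compare the four notions of robustness on one family of pairs.

**Problem Setup.** Fix $w_h,w_c\ge4$ and $0<\mu\le1/64$, and put $L=\ln(1/\mu)$. Let $n$ be sufficiently large in terms of these. Consider all $h,c:\{0,1\}^n\to\{0,1\}$ of widths at most $w_h$ and $w_c$ for which both kinds of error,
$$\mathcal E_y=\{x:c(x)=y,\ h(x)=1-y\},\qquad y\in\{0,1\},$$
have measure at least $\mu$.

**Theorem 4.1.** In this setup, with absolute implied constants:

1. the maxima of $\mathsf{Rob}^{\rm PC}$ and of $\mathsf{Rob}^{\rm CI}$ are $\Theta(w_hL)$;
2. the maximum of $\mathsf{Rob}^{\rm ER}$ is $\Theta((w_h+w_c)L)$;
3. the maximum of $\mathsf{Rob}^{\rm ST}$ is $\Theta(w_hw_cL)$.

*Proof.* **Upper bounds.** For PC and CI, the adversary's target is $h^{-1}(0)$ or $h^{-1}(1)$. Each has width at most $w_h$ and measure at least $\mu$. By Theorem 3.2, the two expected distances sum to at most $4w_h\log_2(1/\mu)$. For ST, the target is $\mathcal E_0$ or $\mathcal E_1$. Each has width at most $w_hw_c$, and the same argument applies. For ER, use Lemma 2.4 and Theorem 3.2.

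**Lower bounds for PC, CI and ER.** Let $g$ be the indicator of the set from Lemma 3.5 on the first $n-1$ variables, with parameters $w_h$ and $2\mu$. The expected distance to $g^{-1}(1)$ is $\Omega(w_hL)$.

The pair $h=g$, $c=x_n$ belongs to the setup. Its PC robustness is at least this expected distance, and its CI robustness is at least half of it.

The pair $h=g\oplus x_n$, $c=x_n$ also belongs to the setup. Its error region is $g^{-1}(1)$, so its ER robustness is $\Omega(w_hL)$. Exchanging the roles of $h$ and $c$ gives $\Omega(w_cL)$.

**Lower bound for ST.** We use two counters whose frequencies are nearly equal. Let $p$ be the largest odd integer at most $w_h-1$, and let $q$ be the largest power of two at most $w_c-2$. Then $pq\ge w_hw_c/8$. Choose integers $a,b$ with $a/p-b/q=1/(pq)$. On blocks of length $N$, define
$$\mathcal P=\{z:\ a|z|/p\bmod1\in[0,\tfrac14)\},\qquad\mathcal Q=\{z:\ b|z|/q\bmod1\in[0,\tfrac14)\}.$$

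As $N\to\infty$, the residue $|z|\bmod pq$ tends to uniform. In the limit, the Chinese remainder theorem makes the two conditions independent, and each has probability at least $1/4$. So for large $N$, the set $\mathcal P\cap\mathcal Q$ has measure at least $e^{-3}$.

On $\mathcal P\cap\mathcal Q$, the number $|z|/(pq)$ is within $1/4$ of an integer. Since $pq$ is even, exactly $2\lfloor pq/8\rfloor+1\ge pq/8$ residues lie in $[3pq/8,5pq/8]$. So for large $N$, a uniform block is at distance at least $pq/8$ from $\mathcal P\cap\mathcal Q$ with probability at least $1/9$.

Take two initial bits followed by $k=\lfloor L/4\rfloor\ge1$ blocks, and define the pair as follows.

- If $x_1=1$, then $h=1$ and $c=x_2$.
- If $x_1=0$, then $h=0$ exactly when all blocks are in $\mathcal P$, and $c=1$ exactly when all blocks are in $\mathcal Q$.

The widths are at most $p+1$ and $q+2$. The set $\mathcal E_0$ has measure at least $1/4$. The set $\mathcal E_1$ consists of the inputs with $x_1=0$ and all blocks in $\mathcal P\cap\mathcal Q$, so its measure is at least $e^{-3k}/2\ge\mu$.

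The event $x_1=x_2=1$ is independent of the blocks, and on it a strong adversary must reach $\mathcal E_1$. Therefore $\mathsf{Rob}^{\rm ST}\ge\frac14\cdot k\cdot\frac{pq}{72}=\Omega(w_hw_cL)$. ∎

Thus an intersection of two sets of width $w$ can have constant measure and robustness of order $w^2$. A symmetric difference of constant measure always has robustness $O(w)$.

## 5 Inherent Bounds for Online Attacks

The attacks of Section 3 see the whole instance before changing it. Without this ability, the optimal dependence on the width is exponential.

**Theorem 5.1 (Lower bound).** Let $w\ge4$ and $0<\mu\le1/2$. For all sufficiently large $n$, there is an error region of width at most $w$ and measure at least $\mu$ with
$$\mathsf{Rob}^{\rm on}\ge2^{w-5}\lfloor\log_2(1/\mu)\rfloor\qquad\text{and}\qquad\mathsf{Rob}^{\rm ER}\le2\log_2(1/\mu).$$

**Theorem 5.2 (Upper bound).** Every error region of width at most $w$ and measure at least $\mu>0$ has $\mathsf{Rob}^{\rm on}\le16^w(1+\ln(1/\mu))$.

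### 5.1 Proving Theorem 5.1

We simulate a random walk on a long interval while keeping few positions possible at any one time. A walker starts at a given interior point of $\{0,\dots,N\}$. A *schedule* is a fixed finite sequence of operations on interior positions $i$, each consuming one fresh input bit.

- *Fire $i$.* If the walker is at $i$, it moves to $i+1$ when the bit is 1 and to $i-1$ when the bit is 0.
- *Drop $i$.* If the walker is at $i$, it is removed.

A position is *occupied* at a given time if the walker is there with positive probability.

**Lemma 5.3.** Let $k\ge1$ and $N_k=2^{k-1}+1$. For every interior starting point of $\{0,\dots,N_k\}$ and every $\epsilon>0$, there is a schedule in which at most $k$ interior positions are occupied at any time, none is occupied at the end, and the walker is dropped with probability at most $\epsilon$.

*Proof.* For $k=1$, fire position 1. For the inductive step, cover $[0,N_{k+1}]$ by the intervals $[0,N_k]$ and $[N_k-1,N_{k+1}]$, both of length $N_k$. Every interior point of the large interval is interior to one of these. The inner endpoint of each is interior to the other.

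Run the inductive schedule on the subinterval whose interior contains the start. Then alternate between the two subintervals, starting each run from the inner endpoint of the previous one. During a run, the occupied interior positions of the large interval are at most $k$ positions inside the subinterval, together with its inner endpoint.

Within a run, the distance from the outer endpoint is a nonnegative supermartingale, if a dropped walker counts as being at distance 0. So a walker who begins a run ends it at the inner endpoint with probability at most $1-1/N_k$. Choose $R$ with $(1-1/N_k)^R\le\epsilon/2$. Perform $R$ runs, each with drop probability at most $\epsilon/(2R)$, and then drop the last inner endpoint. ∎

*Proof of Theorem 5.1.* Take $k=w-2$ and start at $i_0=2^{w-4}$, so that $N_k=2i_0+1$. Accept exactly when the walker ends at 0. It ends at $N_k$ with probability at most $i_0/N_k<1/2$. Hence, for small $\epsilon$, it is accepted with probability at least $1/2$.

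The schedule is a program of width $w$. Its states are the occupied interior positions, position 0, and one rejecting state. Let $\mathcal E$ require acceptance in $\lfloor\log_2(1/\mu)\rfloor$ consecutive copies. The width is still at most $w$, and the measure is at least $\mu$. At most one state per layer branches, so Theorem 3.2 gives $\mathsf{Rob}^{\rm ER}\le2\log_2(1/\mu)$.

Consider an online adversary and one copy. Let $I_t$ indicate that operation $t$ fires the position of the tampered walker. Since $I_t$ is determined before $x_t$ is seen, $\mathbf E\sum_tI_t(2x_t-1)=0$. Acceptance requires $\sum_tI_t(2x'_t-1)=-i_0$. Subtracting shows that the expected number of flips in this copy is at least $i_0/2=2^{w-5}$. ∎

### 5.2 Proving Theorem 5.2

Fix a program for $\mathcal E$. Let $V(s)$ be the optimal expected online cost from state $s$. It is 0 at accepting final states and $\infty$ at rejecting ones. Suppose that a nonfinal state $s$ has $V(s)<\infty$, and that its successors satisfy $V(s^-)\le V(s^+)$. Then
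$$V(s)=\tfrac12V(s^-)+\tfrac12\min\{V(s^+),\,1+V(s^-)\}.$$
Consequently, for some $\kappa\in[0,1/2]$,
$$V(s^-)=V(s)-\kappa,\qquad V(s^+)\ge V(s)+\kappa.\tag{1}$$
Below, "the walk" is the path through the program on untampered uniform bits. We show that $V$ is unlikely to fall far along it.

**Lemma 5.4.** Let $a\in\mathbb R$. Let $\mathcal A$ be a set of nonfinal states with $a<V<\infty$, containing at most $k$ states from each layer. Let $g(s)$ be the probability that the first state outside $\mathcal A$ on the walk from $s$ has $V\le a$. Then for all $s\in\mathcal A$,
$$g(s)\le\exp\big(1-16^{-k}(V(s)-a)\big).$$

*Proof.* We use induction on $k$; the case $k=0$ is vacuous. Put $\theta=16^{-k}$ and $b=4\cdot16^{k-1}$, so that $\theta b=1/4$ and $\theta(b+1)\le5/16$. By induction, a descent of at least $b$ through a set with at most $k-1$ states per layer has probability at most $e^{-3}$.

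Suppose that the bound fails. Choose $s_*\in\mathcal A$ maximizing $g\,e^{\theta V}$, in the latest possible layer $t_*$. Put $H=V-V(s_*)$ and $f=g/g(s_*)$. Failure of the bound means that $g(s_*)e^{\theta(V(s_*)-a)}>e$, and in particular $V(s_*)-a>4b$. We record three facts.

- On $\mathcal A$, the value of $f$ is the average of its values at the two successors.
- Outside $\mathcal A$, we have $f=0$ wherever $H\ge-4b$.
- After layer $t_*$, we have $f<e^{-\theta H}$ wherever $H$ is finite. On $\mathcal A$ this holds by the choice of $s_*$. Outside $\mathcal A$ it holds because $g\,e^{\theta(V-a)}\le1$ there.

Call a state of $\mathcal A$ *low* if $-3b<H<0$, and *high* if $H\ge0$. Let $\tau$ be the first layer after $t_*$ that has no low state or has no high state. It exists because $\mathcal A$ misses the final layer. Each layer strictly between $t_*$ and $\tau$ has at most $k-1$ low states and at most $k-1$ high states.

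Start the walk at $s_*$. Let $T$ be the first later state that is in layer $\tau$, is outside $\mathcal A$, or has $|H|\ge b$. Put $Y=\min\{H(T),b+1\}$. By (1), $Y\ge-b-1/2$, and $\min\{H,b+1\}$ is a submartingale up to $T$. Therefore
$$\mathbf E[Y]\ge0,\qquad\mathbf E[f(T)]=1.$$
To reach a contradiction, it suffices to find $\sigma>0$ such that we always have
$$f(T)<1-\sigma Y.\tag{2}$$

**Case 1: layer $\tau$ has no high state.** Take $\sigma=(e^{\theta(b+1)}-1)/(b+1)$. If $Y<0$, convexity gives $f(T)<e^{-\theta Y}\le1-\sigma Y$.

If $Y\ge0$, then $1-\sigma Y\ge2-e^{5/16}>1/2$, so it suffices to show $f(T)\le1/2$. If $T\notin\mathcal A$, then $f(T)=0$. Otherwise $T$ lies before layer $\tau$ and $H(T)\ge b$. Continue the walk until it leaves the set of states of $\mathcal A$ that have $H>0$ and lie strictly between layers $t_*$ and $\tau$. An exit with $H>0$ has $f=0$. An exit with $H\le0$ has $f\le e^{\theta/2}$, and by induction it occurs with probability at most $e^{-3}$. So $f(T)\le e^{\theta/2-3}<1/2$.

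**Case 2: layer $\tau$ has no low state.** Take $\sigma=(1-e^{-\theta(b+1)})/(b+1)$, and note that $\sigma b\ge\frac14e^{-5/16}>0.18$. If $Y\ge0$, convexity gives $f(T)<e^{-\theta Y}\le1-\sigma Y$. If $Y<0$ and $T\notin\mathcal A$, then $f(T)=0$.

Otherwise $T$ lies before layer $\tau$ and $-b-1/2\le Y\le-b$. Continue the walk until it leaves the low states, which happens by layer $\tau$. An exit with $H>-3b$ has $f\le1$. An exit with $H\le-3b$ has $f\le e^{4\theta b}=e$, and by induction it occurs with probability at most $e^{-3}$. So
$$f(T)\le1+(e-1)e^{-3}<1.09<1-\sigma Y.$$

Thus (2) holds in both cases. ∎

*Proof of Theorem 5.2.* Let $s$ be the start state. We may assume $V(s)>0$. Apply Lemma 5.4 with $a=0$, $k=w$, and $\mathcal A$ the set of all states with $0<V<\infty$. An accepted walk visits only states of finite cost and ends with $V=0$. Hence $\mu\le g(s)\le\exp(1-16^{-w}V(s))$. Since $V(s)=\mathsf{Rob}^{\rm on}$, the theorem follows. ∎

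## 6 Conclusions

The bounds of [DMM18] for conjunctions and for arbitrary classifiers are the two ends of one trade-off. The best error-region robustness grows linearly with the number of states until it meets Harper's bound. The dependence on memory becomes a product under the strong definition, and exponential when the adversary acts online.

Two questions remain open. We do not know whether Theorem 3.2 has an analogue when $h$ and $c$ read the variables in different orders. For online attacks we have only placed the base of the exponential between 2 and 16, and we expect that it is 2.

## A Some Standard Facts

**Fact A.1 ([McD89]; compare [DMM18, Section 4]).** If $\mathcal E\subseteq\{0,1\}^n$ has measure at least $\mu$, then $\mathbf E[D]\le\sqrt{n\ln(1/\mu)/2}$ and
$$\Pr\Big[D>\sqrt{n\ln(1/\mu)/2}+\sqrt{n\ln(1/\delta)/2}\Big]\le\delta.$$

**Fact A.2.** Let $\lambda>0$.

- (Kolmogorov) The partial sums $W_t$ of independent centered variables satisfy $\Pr[\max_{t\le N}|W_t|\ge\lambda]\le\operatorname{Var}(W_N)/\lambda^2$.
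- (Cantelli) $\Pr[B\le\mathbf E[B]-\lambda]\le\operatorname{Var}(B)/(\operatorname{Var}(B)+\lambda^2)$.
- (Hoeffding) $\Pr_{z\leftarrow U_N}[|z|\ge N/2+\lambda]\le e^{-2\lambda^2/N}$.
- For all $j$, $\binom Nj\le2^N/\sqrt N$.
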